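# THE GLIVENKO–CANTELLI PROBLEM WITH RATES

Claude

*Autonomous unpublished manuscript*

Talagrand proved that a class of functions with bounded means is a Glivenko–Cantelli class exactly when it is order bounded and stable. We extend this characterization to the speed of convergence. For $1\le p<2$, the discrepancy of a class with bounded means is $o(n^{1/p-1})$ almost surely if and only if the envelope has a finite $p$th moment and the total gap with which a sample of size $n$ can be adaptively shattered is $o(n^{1/p})$ in probability. The case $p=1$ gives Talagrand's theorem. Nonmeasurable suprema are handled by measurable covers. The proof rests on a bound for Bernoulli averages that loses no logarithmic factor, and that also yields criteria for convergence in probability and in mean. For $1<p<2$, ordinary shattering cannot replace adaptive shattering, even for countable, uniformly bounded classes.

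*Key words and phrases.* Uniform law of large numbers, Marcinkiewicz–Zygmund law, stable class, shattering tree, Bernoulli process.

## 1. Notation and main results

Throughout, $(\Omega,\Sigma,P)$ is a complete probability space, $s_1,s_2,\dots$ are the coordinates of $(\Omega^\infty,P^\infty)$, and $Z$ is a nonempty set of integrable functions on $\Omega$. We also write $P$ for the product measures, and $P^*$ for outer probability. The least measurable majorant of a function $g$ is $g^*$. We put $[n]=\{1,\dots,n\}$ and

$$D_n(s)=\sup_{f\in Z}\Big|\frac1n\sum_{i\le n}f(s_i)-Ef\Big|,\qquad F=\Big(\sup_{f\in Z}|f|\Big)^*,\qquad M=\sup_{f\in Z}|Ef|.$$

We call $Z$ order bounded if $EF<\infty$. The letter $K$ denotes universal constants.

The class $Z$ is *stable* if there are no numbers $\alpha<\beta$ and set $A$ of positive probability such that, for every $n$,

$$P^*\{(s,t)\in A^n\times A^n;\ \exists f\in Z,\ \forall i\le n,\ f(s_i)<\alpha,\ f(t_i)>\beta\}=P(A)^{2n}.\tag{1}$$

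Talagrand ([17], Theorem 2) proved that $M<\infty$ and $D_n\to0$ a.s. if and only if $Z$ is stable and order bounded. Our purpose is to find a criterion of the same kind that decides how fast $D_n$ goes to zero.

The closest earlier work is Talagrand's study [18] of countable classes of sets, where the rate is obtained from the combinatorial size of the class. We claim no novelty in that case. For classes of functions, sharp bounds through shattering dimensions are due to Mendelson and Vershynin [14] and to Rudelson and Vershynin [16]; see also [3], and [7] for sequential dimensions. These bounds are designed for the worst distribution, and can be far from the truth for a given $P$.

For a given $P$, de Acosta [1] reduced the almost sure Marcinkiewicz–Zygmund law in a Banach space to the corresponding law in probability, which must then be checked. The decomposition theorem of Bednorz and Martynek (see [6] and [19]) describes $ED_n$ up to constants, through a chaining functional and the expected supremum of a second, positive, empirical process. We know of no necessary and sufficient shattering condition for rates that applies to classes of functions.

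Such a condition exists, provided the points to be shattered may be chosen one after another. Let $T\subset\mathbb R^n$ be nonempty. Consider a finite binary tree in which each internal node has a *label* $(i,\alpha,\beta)$, with $i\in[n]$ and $\alpha<\beta$. The two edges leaving the node carry the conditions $x_i<\alpha$ and $x_i>\beta$, and $\beta-\alpha$ is the *gap* of the node. We call it a *shattering tree* for $T$ if no index is repeated along a branch, and the conditions along each branch are all satisfied by some $x\in T$. Its *weight* is the expected sum of the gaps met when one descends from the root by tossing a fair coin. Let $\ell(T)$ be the supremum of the weights of the shattering trees for $T$.

We apply this to the trace $Z(s)=\{(f(s_1),\dots,f(s_n));\ f\in Z\}$. To allow for nonmeasurability, as (1) does, we use its *measurable hull* $T_n(s)$. This is the closed set containing $Z(s)$, unique up to null sets, such that for each open $G\subset\mathbb R^n$,

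$$\{s;\ T_n(s)\cap G\ne\emptyset\}\ \text{ is a measurable cover of }\ \{s;\ Z(s)\cap G\neq\emptyset\}.\tag{2}$$

It is constructed in Lemma 10. We put $\ell_n(s)=\ell(T_n(s))$ and $L_n=E\ell_n$. For countable $Z$, the hull is the closure of $Z(s)$, and $\ell_n(s)$ is simply $\ell(Z(s))$.

**DEFINITION 1.** Let $1\le p<2$. The class $Z$ is *stable of order $p$* if $n^{-1/p}\ell_n\to0$ in probability.

Our main result is the following.

**THEOREM 2.** *Let $1\le p<2$. For any nonempty class $Z$ of integrable functions, these statements are equivalent:*

(a) *$n^{1-1/p}D_n\to0$ a.s., and $M<\infty$;*

(b) *$Z$ is stable of order $p$, and $EF^p<\infty$.*

*When they hold, $n^{1-1/p}D_n^*\to0$ a.s.*

Talagrand's theorem is the case $p=1$, in view of the next fact, which we prove without using his theorem.

**PROPOSITION 3.** *An order bounded class is stable of order $1$ if and only if it is stable.*

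Behind Theorem 2 is an estimate valid for each sample size. Here and below, $\sum'$ is a sum over the values $m=1,2,4,8,\dots$.

**THEOREM 4.** *Suppose that $0\in Z$ and $M<\infty$. For every $n$,*

$$\frac{L_n}4-\frac{M\sqrt n}2\ \le\ nED_n^*\ \le\ K\,{\sum_{m\le n}}'\sqrt{\frac nm}\;L_m .\tag{3}$$

*Consequently, if $a_n>0$ and $a_n/n^\theta$ is nondecreasing for some $\theta>1/2$, then $nED_n^*=O(a_n)$ if and only if $L_n=O(a_n)$. The same holds with $o$ in place of $O$.*

Centering the functions and adjoining $0$ leaves $D_n$ unchanged, so the hypotheses of Theorem 4 can always be arranged. The restrictions $p<2$ and $\theta>1/2$ are needed: if $Z=\{0,f\}$ with $f$ bounded and not a.s. constant, then $\ell_n$ is bounded while $nED_n$ is of order $\sqrt n$.

To see how (3) is used, let $Z$ be a countable class of sets containing $\emptyset$. Distinct leaves of a tree require distinct traces, so $\ell_m\le\log_2\operatorname{card}Z(s)$. If $Z$ has Vapnik–Červonenkis dimension $d\ge1$, then $L_m\le m$, and $L_m\le d\log_2(em/d)$ for $m\ge d$. Thus (3) gives the classical bound $ED_n\le K\sqrt{d/n}$, with no extra logarithm.

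The same notion governs the weak law, where the envelope need not be integrable.

**THEOREM 5.** *Let $1\le p<2$ and $M<\infty$. Then $n^{1-1/p}D^*_n\to0$ in probability if and only if the following hold:*

(i) *$Z$ is stable of order $p$;*

(ii) *$t^pP(F>t)\to0$ as $t\to\infty$;*

(iii) *in the case $p=1$, $\sup_{f\in Z}|E(f1_{\{F>n\}})|\to0$.*

One may ask whether trees are really needed. Say that $T$ *shatters* a family of labels $(i,\alpha_i,\beta_i)_{i\in I}$ if, for each $J\subset I$, some $x\in T$ has $x_i>\beta_i$ on $J$ and $x_i<\alpha_i$ on $I\setminus J$. Let $w(T)$ be the supremum of $\sum_{i\in I}(\beta_i-\alpha_i)$ over the shattered families, and let $w_n=w(T_n)$. This is ordinary shattering, with levels and gaps free to vary from point to point. For bounded classes it comes within logarithmic factors of the right answer, but it does not give the answer.

**THEOREM 6.** (a) *If $|f|\le1$ for all $f\in Z$, then a.s. $w_n\le\ell_n\le1+Kw_n\log^2(n+1)$.*

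(b) *For each $1<p<2$ there is a countable class of $[0,1]$-valued functions on $[0,1]$, with Lebesgue measure, such that $Ew_n=o(n^{1/p})$, while $n^{1-1/p}D_n$ does not tend to zero in probability.*

Several of our tools have a history. Shattering trees, and the use of their size as a potential, are due to Littlestone [13]. Trees with thresholds appear in [15], sums of gaps along a branch in [5], and averages over a random branch in [9]. Predicting a coordinate of a random element of $T$ from a random sample of its other coordinates is the idea of Haussler's packing bound [11]. Chaining with truncated distances comes from Talagrand's work on Bernoulli processes [19], and chaining with information in place of cardinality is used in [4]. What we add is a way of charging the whole cost of such a chaining to shattering trees on random sets of coordinates.

This is done in Section 2, which concerns only subsets of $\mathbb R^n$. Section 3 proves the results stated above. Section 4 gives their form in Banach spaces.

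## 2. Structure results for sets of vectors

Let $T\subset\mathbb R^n$ be nonempty, let $\varepsilon=(\varepsilon_i)_{i\le n}$ be independent symmetric signs, and put

$$b(T)=E\sup_{x\in T}\langle\varepsilon,x\rangle .$$

For $I\subset[n]$, define $\ell(T,I)$ like $\ell(T)$, using only indices in $I$. Let $I_\delta$ contain each $i\le n$ independently with probability $\delta$, and put $\lambda(T,\delta)=E\ell(T,I_\delta)$.

We shall several times *prune* a shattering tree. Given a set of marked nodes, toss a coin at each unmarked node, and replace that node by the child indicated. The result is a random shattering tree made of marked nodes. On average over the tosses, each marked node is visited with the same probability as before.

**LEMMA 7.** (a) *$\ell(T,I)$ is increasing in $T$ and $I$ and subadditive in $I$, and $\ell(T,\{i\})\le2\sup_{x\in T}|x_i|$.*

(b) *Let $i\notin I$ and $\alpha<\beta$. If $T_-=\{x\in T;\ x_i\le\alpha\}$ and $T_+=\{x\in T;\ x_i\ge\beta\}$ are nonempty, then*

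$$\ell(T,I\cup\{i\})\ge\beta-\alpha+\tfrac12\ell(T_-,I)+\tfrac12\ell(T_+,I).$$

(c) *$\ell(T)\le2b(T)$.*

(d) *If a shattering tree for $T$ has mean depth $h$ under the fair descent, then $T$ shatters at least $2^h$ families of its labels, the empty family included.*

PROOF. In (a), subadditivity follows by pruning and the rest is clear. For (b), join trees for $T_-$ and $T_+$ under a root labeled $(i,\alpha+\eta,\beta-\eta)$, and let $\eta\to0$.

For (c), descend a tree using $\varepsilon_i$ as the coin at a node of index $i$. Let $x\in T$ depend only on the leaf reached and satisfy the conditions of its branch. At each node visited,

$$\varepsilon_ix_i\ge\varepsilon_i(\alpha+\beta)/2+(\beta-\alpha)/2.$$

The first terms on the right are martingale differences. Given the leaf, the unused signs are still symmetric. So $E\langle\varepsilon,x\rangle$ is at least half the weight.

Part (d) is the counting argument of [2] and [14]. The entropy of the leaf reached is $h$ bits, so there are at least $2^h$ leaves. By induction there are at least as many shattered families as leaves. Indeed, the conditions at the root define two subsets of $T$, to which the two subtrees belong. A family counted for one of them is shattered by $T$. A family counted for both is also shattered after the root label is added. □

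The next lemma produces trees from any gradual observation of a random point of $T$. Let $T$ be finite, let $X$ be a random element of $T$, and let $\mathcal F_0\subset\dots\subset\mathcal F_S$ be generated by discrete random variables. A *$\delta$-selection* at step $\sigma$ consists of an $\mathcal F_{\sigma-1}$-measurable label $(i,\alpha,\beta)$ and two events $A_-,A_+\in\mathcal F_\sigma$ such that

$$A_-\subset\{X_i\le\alpha\},\qquad A_+\subset\{X_i\ge\beta\},\qquad P(A_\pm\mid\mathcal F_{\sigma-1})\ge\delta/2 .$$

These requirements apply only on the event that a selection is made at step $\sigma$, and this event must belong to $\mathcal F_{\sigma-1}$.

**LEMMA 8.** *Suppose that at most one $\delta$-selection is made at each step, and that no index is selected twice. Then the sum $\Gamma$ of the selected gaps satisfies $\delta\,E\Gamma\le\lambda(T,\delta)$.*

PROOF. Let $V_\sigma\subset T$ be the support of the law of $X$ given $\mathcal F_\sigma$. Let $W_\sigma$ be the set of indices not selected up to step $\sigma$. Both decrease with $\sigma$. For fixed $V,W$, put $\Phi(V,W)=E\ell(V,W\cap I_\delta)$. By Lemma 7(a), $\Phi(V_\sigma,W_\sigma)$ never increases.

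Suppose that $(i,\alpha,\beta)$ is selected at step $\sigma$. Write $V=V_{\sigma-1}$ and $W=W_\sigma$, and define $V_\pm$ as in Lemma 7(b). These sets are nonempty, and $V_\sigma\subset V_\pm$ on $A_\pm$. Since $\Phi(V_\pm,W)\le\Phi(V,W)$,

$$\begin{aligned}
E\big(\Phi(V_\sigma,W)\mid\mathcal F_{\sigma-1}\big)&\le\frac\delta2\Phi(V_-,W)+\frac\delta2\Phi(V_+,W)+(1-\delta)\Phi(V,W)\\
&\le\Phi(V,W\cup\{i\})-\delta(\beta-\alpha).
\end{aligned}$$

The second inequality follows from Lemma 7(b), on distinguishing whether or not $i\in I_\delta$. Take expectations and sum over $\sigma$. □

**THEOREM 9.** *For every nonempty $T\subset\mathbb R^n$,*

$$\tfrac12\ell(T)\le b(T)\le K\sum_{k\ge0}2^{k/2}\lambda(T,2^{-k}).$$

PROOF. The first inequality is Lemma 7(c). For the second we may take $T$ finite, since $b(T)$ is the supremum of its values on finite subsets. Let $X=X(\varepsilon)\in T$ maximize $\langle\varepsilon,x\rangle$. Let $\Theta$ be the Euclidean diameter of $T$. Fix $t_0>\Theta$ and an integer $N$, and put $t_r=2^{-r}t_0$.

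*Step 1. We observe $X$ in $N$ passes.* The steps are the pairs $(r,i)\in[N]\times[n]$, in lexicographic order. Let the integers $J_{r,i}$ be independent of each other and of $\varepsilon$, with

$$P(J_{r,i}=j)=3\cdot4^{-j-1},\qquad j\ge0 .$$

At step $(r,i)$, let $z_{r,i}$ be the smallest median of $X_i$ given the past, and put $\Delta_{r,i}=X_i-z_{r,i}$. With $\tau=2^{-J_{r,i}}t_r$, let $O_{r,i}$ record which of the five intervals

$$(-\infty,-2\tau],\quad(-2\tau,-\tau],\quad(-\tau,\tau),\quad[\tau,2\tau),\quad[2\tau,\infty)$$

contains $\Delta_{r,i}$. Here the *past* is the $\sigma$-algebra generated by the pairs $(J,O)$ of all earlier steps. Put $\psi(\pi)=\pi\log(4e/\pi)$, with $\psi(0)=0$, and

$$\pi_{r,i,j}=P\big(|\Delta_{r,i}|\ge2^{-j}t_r\mid\text{past}\big),\qquad c_r=E\sum_{i\le n}\sum_{j\ge0}4^{-j}\psi(\pi_{r,i,j}).$$

The number $c_r$ controls both the information gained and the error made during pass $r$.

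Given the past and $J_{r,i}=j$, the four outer intervals have total probability $\pi_{r,i,j}$. So the conditional entropy of $O_{r,i}$ is at most $\psi(\pi_{r,i,j})$. By the chain rule for the Shannon entropy $H$,

$$H\big((O_{q,i})_{q\le r,\,i\le n}\mid\text{all the }J\text{'s}\big)\le c_1+\dots+c_r.\tag{4}$$

Next, $\min(1,y^2)\le4\sum_{j\ge0}4^{-j}1_{\{|y|\ge2^{-j}\}}$ and $\pi\le\psi(\pi)$. Writing $e_r=E\sum_i\min(t_r^2,\Delta_{r,i}^2)$, we get

$$e_r\le4t_r^2c_r,\qquad\sum_{i\le n}P(|\Delta_{r,i}|>t_r)\le c_r\qquad(1\le r\le N).\tag{5}$$

*Step 2. We show that*

$$b(T)\le K\sum_{r=1}^Nt_rc_r+K\Theta^2/t_0+nt_N.\tag{6}$$

Fix $z_0\in T$ and put $\Delta_0=X-z_0$. Then $|\Delta_{0,i}|\le t_0$, and $e_0$, defined as above, is at most $\Theta^2$. Let $y_{r,i}$ be the truncation of $z_{r,i}-z_{r-1,i}$ to $[-3t_r,3t_r]$. We claim that

$$\Big|X_i-z_{0,i}-\sum_{r=1}^Ny_{r,i}\Big|\le t_N+8\sum_{r=1}^Nt_r1_{\{|\Delta_{r,i}|>t_r\}}.\tag{7}$$

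If $|\Delta_{r,i}|\le t_r$ for all $r$, no truncation takes place and the left side is $|\Delta_{N,i}|\le t_N$. Otherwise let $\rho\ge1$ be the first $r$ with $|\Delta_{r,i}|>t_r$. No truncation takes place before $\rho$, so the left side is at most $t_{\rho-1}+\sum_{r\ge\rho}3t_r\le8t_\rho$. This proves (7).

If $O$ is a function of $\varepsilon$ with law $\nu$, if $y(O)\in\mathbb R^n$ and if $t>0$, then

$$E\langle\varepsilon,y(O)\rangle\le tH(O)+E|y(O)|^2/(2t).\tag{8}$$

Indeed, $E\exp(\langle\varepsilon,v\rangle-|v|^2/2)\le1$ for each fixed $v$. Summing over the values of $O$ gives

$$E\Big[\nu(O)\exp\Big(\frac{\langle\varepsilon,y(O)\rangle}t-\frac{|y(O)|^2}{2t^2}\Big)\Big]\le1,$$

and (8) follows from Jensen's inequality.

Given all the $J$'s, the vector $y_r=(y_{r,i})_{i\le n}$ is a function of the observations of the first $r$ passes. Also

$$|y_{r,i}|\le3\min(t_r,|\Delta_{r,i}|)+3\min(t_{r-1},|\Delta_{r-1,i}|),$$

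so $E|y_r|^2\le18(e_r+e_{r-1})$. Apply (8) conditionally on the $J$'s, with $t=t_r$, and use (4):

$$E\langle\varepsilon,y_r\rangle\le t_r(c_1+\dots+c_r)+9(e_r+e_{r-1})/t_r .$$

Sum over $r$, using $\sum_{r\ge q}t_r\le2t_q$. Since $E\langle\varepsilon,z_0\rangle=0$, (5) and (7) give (6).

*Step 3. We bound $\sum_rt_rc_r$.* Fix integers $j,d\ge0$, and put $k=2j+d+3$ and $\delta=2^{-k}$. Select the index $i$ at the first step $(r,i)$, if any, at which $\pi_{r,i,j}\ge2^{-d}$. This decision depends only on the past.

Put $\tau=2^{-j-1}t_r$. Given the past, one of the events $\{\Delta_{r,i}\ge2\tau\}$ and $\{\Delta_{r,i}\le-2\tau\}$ has probability at least $2^{-d-1}$. If the first does, take

$$\alpha=z_{r,i}+\tau,\qquad\beta=z_{r,i}+2\tau,$$

$$A_-=\{J_{r,i}=j+1,\ \Delta_{r,i}<\tau\},\qquad A_+=\{J_{r,i}=j+1,\ \Delta_{r,i}\ge2\tau\}.$$

Otherwise make the mirror choice. Both events are determined by $(J_{r,i},O_{r,i})$. Since $z_{r,i}$ is a median and $P(J_{r,i}=j+1)\ge2^{-2j-3}$, both have conditional probability at least $\delta/2$. So this is a $\delta$-selection, of gap $2^{-j-1}t_r$.

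The numbers $t_r$ decrease geometrically, so Lemma 8 gives

$$E\sum_{r,i}t_r1_{\{\pi_{r,i,j}\ge2^{-d}\}}\le2^{j+2}E\Gamma\le2^{3j+d+5}\lambda(T,2^{-2j-d-3}).$$

For $0\le\pi\le1$ we have $\psi(\pi)\le K\sum_{d\ge0}(d+1)2^{-d}1_{\{\pi\ge2^{-d}\}}$. Hence

$$\sum_rt_rc_r\le K\sum_{j,d\ge0}(d+1)2^j\lambda(T,2^{-2j-d-3})\le K\sum_{d\ge0}(d+1)2^{-d/2}\sum_{k\ge0}2^{k/2}\lambda(T,2^{-k}).$$

The series in $d$ converges, and the bound involves neither $N$ nor $t_0$. Insert it in (6), let $N\to\infty$, and then let $t_0\to\infty$. □

## 3. Laws of large numbers

Measurable covers commute with countable unions. By Fubini's theorem they also commute with adding or permuting coordinates in a product. We shall use the symmetrization inequalities for outer expectations ([20], Lemma 2.3.6):

$$\tfrac12E^*\sup_{f\in Z}\Big|\sum_{i\le n}\varepsilon_i(f(s_i)-Ef)\Big|\le nED_n^*\le2E^*\sup_{f\in Z}\Big|\sum_{i\le n}\varepsilon_if(s_i)\Big|.\tag{9}$$

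**LEMMA 10.** *There are closed sets $T_n(s)\supset Z(s)$ satisfying (2), and they are unique up to a null set. The function $\ell_n$ is measurable, and:*

(a) *for continuous $g:\mathbb R^n\to\mathbb R$, $\sup_{T_n(s)}g=(\sup_{Z(s)}g)^*$ a.s.; in particular, $\sup_{x\in T_n(s)}|x_i|=F(s_i)$ a.s.;*

(b) *if $I\subset[n]$ has $m$ elements, then $\ell(T_n(s),I)=\ell_m((s_i)_{i\in I})$ a.s.*

PROOF. For each rational open box $B$, choose a measurable cover $C_B$ of $\{Z(s)\cap B\ne\emptyset\}$. Let $T_n(s)$ be the complement of the union of the boxes $B$ with $s\notin C_B$. It is closed and contains $Z(s)$.

A compact set misses $T_n(s)$ exactly when finitely many such boxes cover it, which is a measurable condition on $s$. An open set $G$ is a countable union of compact sets, so $\{T_n\cap G\neq\emptyset\}$ is measurable. This event lies between $\{Z(s)\cap G\ne\emptyset\}$ and its cover $\bigcup_{B\subset G}C_B$. This proves (2). Uniqueness holds because a closed set is determined by the rational boxes it meets.

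For (a), apply (2) to $G=\{g>c\}$ for rational $c$. Finally, only the countably many trees with rational levels matter in the definition of $\ell$, and the conditions along a branch define an open set. This gives the measurability of $\ell_n$. It also gives (b), since covers commute with adding coordinates. □

For $0<u\le\infty$, put $f^u=f1_{\{F\le u\}}$ and

$$Y_n^u=\Big(\sup_{f\in Z}\Big|\sum_{i\le n}(f^u(s_i)-Ef^u)\Big|\Big)^*,\qquad L_n^u=E\,\ell\big(T_n,\{i\le n;\ F(s_i)\le u\}\big).$$

By Lemmas 7(a) and 10(b), $L_n^u$ is nondecreasing and subadditive in $n$.

**LEMMA 11.** *For any $f_0\in Z$,*

$$EY_n^u\le K\,{\sum_{m\le n}}'\sqrt{n/m}\;L_m^u+2\big(nE(f_0^u)^2\big)^{1/2}.$$

PROOF. Let $T$ be the projection of $T_n(s)$ on the coordinates with $F(s_i)\le u$, and let $x^0\in T$ come from $f_0$. Then

$$E_\varepsilon\sup_{x\in T}|\langle\varepsilon,x\rangle|\le|x^0|+2b(T).$$

By (9) for the truncated class, it suffices to bound $Eb(T)$, and we use Theorem 9.

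Lemma 10(b) gives $E\lambda(T,\delta)=EL_N^u$, where $N$ is binomial with parameters $n,\delta$. If $\delta n\ge1$, let $m$ be the power of $2$ with $m\le\delta n<2m$. By subadditivity,

$$EL^u_N\le E(1+N/m)L_m^u\le3L_m^u,$$

and $\delta^{-1/2}\le\sqrt{n/m}$. Distinct values $\delta=2^{-k}$ give distinct $m$. If $\delta n<1$, use $EL_N^u\le\delta nL_1^u$. These values of $\delta$ contribute at most $K\sqrt n\,L_1^u$ in all. □

PROOF OF THEOREM 4. The upper bound is Lemma 11 with $u=\infty$ and $f_0=0$. By Lemmas 7(c) and 10(a) and by (9),

$$L_n\le2Eb(T_n)\le4nED_n^*+2M\sqrt n .$$

For the last assertion, note that $\sqrt n=o(a_n)$, and that $\sqrt{n/m}\;a_m\le(m/n)^{\theta-1/2}a_n$ for $m\le n$. □

From now on $1\le p<2$ and $a_n=n^{1/p}$.

**LEMMA 12.** *If $Z$ is stable of order $p$ and $t^pP(F>t)\to0$, then $EY_n^{a_n}=o(a_n)$.*

PROOF. We first show that $L_m^{a_m}=o(a_m)$, by Hoffmann-Jørgensen's stopping argument. For $I\subset[m]$, put

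$$\xi(I)=\ell(T_m,\{i\in I;\ F(s_i)\le a_m\}).$$

This is a.s. a function of $(s_i)_{i\in I}$. It is increasing and subadditive in $I$, and at most $2a_m$ on singletons. Fix $\eta>0$, and let $\sigma$ be the first $i$, if any, with $\xi([i])>\eta a_m$. Then

$$\xi([m])\le\eta a_m+1_{\{\sigma\le m\}}\big(2a_m+\xi([m]\setminus[\sigma])\big).$$

By independence,

$$L_m^{a_m}\le\eta a_m+P(\ell_m>\eta a_m)\,(2a_m+L_m^{a_m}).$$

Since $L_m^{a_m}$ is finite and the probability tends to zero, the claim follows.

Put $\eta_m=\sup_{t\ge a_m}t^pP(F>t)$. Integration of the tail gives, for $m\le n$,

$$mE(F1_{\{a_m<F\le a_n\}})\le\eta_ma_m(1+\log(n/m)).$$

By Lemma 7(a), $L_m^{a_n}$ exceeds $L_m^{a_m}$ by at most twice this amount. So there is a sequence $\eta_m'\to0$ such that

$${\sum_{m\le n}}'\sqrt{n/m}\;L_m^{a_n}\le a_n{\sum_{m\le n}}'\eta'_m\,(m/n)^{1/p-1/2}(1+\log(n/m))=o(a_n).$$

As $p<2$, the tail condition also gives $nE(F^21_{\{F\le a_n\}})=o(a_n^2)$. Apply Lemma 11. □

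PROOF OF THEOREM 5. Put $\gamma_n=n\sup_{f\in Z}|E(f1_{\{F>a_n\}})|$. On the event $\{\max_{i\le n}F(s_i)\le a_n\}$ we have a.s.

$$|nD_n^*-\gamma_n|\le Y_n^{a_n}.$$

Under (i) and (ii), this event has probability tending to one, and Lemma 12 applies. So $nD_n^*/a_n\to0$ in probability if and only if $\gamma_n=o(a_n)$. For $p>1$ the latter follows from (ii), and for $p=1$ it is (iii).

It remains to derive (i) and (ii) from the convergence of $nD_n^*/a_n$. Let $B_n=\sup_{x\in T_n}|\langle\varepsilon,x\rangle|$. Let $I$ be the set of indices with $\varepsilon_i=1$, and let $m$ be its size. By Lemma 10(a), a.s.

$$B_n\le mD_m^*((s_i)_{i\in I})+(n-m)D^*_{n-m}((s_i)_{i\notin I})+M\Big|\sum_{i\le n}\varepsilon_i\Big|.$$

With probability tending to one, $n/3\le m\le2n/3$. Hence $B_n/a_n\to0$ in probability.

Now fix $s$. The values of $B_n$ at two sign vectors that differ only at $i$ add up to at least $2F(s_i)$. So $P_\varepsilon(B_n\ge\max_{i\le n}F(s_i))\ge1/2$. Therefore $\max_{i\le n}F(s_i)/a_n\to0$ in probability, which gives (ii).

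Kahane's inequality $E_\varepsilon B_n^2\le K(E_\varepsilon B_n)^2$ ([12], Theorem 4.7) and the Paley–Zygmund inequality give $P_\varepsilon(B_n\ge E_\varepsilon B_n/2)\ge1/K$. Since $\ell_n\le2E_\varepsilon B_n$, (i) follows. □

PROOF OF THEOREM 2. (b) ⇒ (a). Clearly $M\le EF<\infty$. We pass from means to almost sure convergence as in [1]. Let $N$ be a power of $2$, and let $u=a_N$.

By Jensen's inequality, $(Y_n^u)_{n\le N}$ is a submartingale. Omitting the $i$th term changes $Y_N^u$ by at most $F^u(s_i)+EF^u$, where $F^u=F1_{\{F\le u\}}$. So the Efron–Stein inequality gives $\operatorname{Var}Y_N^u\le4NE(F^u)^2$. By Doob's inequality, for $\eta>0$,

$$P\Big(\max_{n\le N}Y_n^u>EY_N^u+\eta a_N\Big)\le4\eta^{-2}N^{1-2/p}E(F^21_{\{F^p\le N\}}).$$

Since $EF^p<\infty$ and $p<2$, these bounds are summable over the powers of $2$. So are the numbers $NP(F>a_N)$. Moreover $NE(F1_{\{F>a_N\}})=o(a_N)$, and $EY_N^u=o(a_N)$ by Lemma 12. The Borel–Cantelli lemma gives $\max_{n\le N}nD_n^*=o(a_N)$ a.s. Hence $nD_n^*/a_n\to0$ a.s.

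(a) ⇒ (b). We use an observation from the proof of Theorem 22 in [17]. If sets $A_k\subset\Omega^\infty$ depend on disjoint finite blocks of coordinates, then

$$\sum_kP^*(A_k)=\infty\quad\Longrightarrow\quad P^*(\limsup_kA_k)>0.\tag{10}$$

Indeed, their covers are independent. So the $A_k$ can be arranged in finite groups, the union of the $j$th group having outer probability at least $1-2^{-j}$. The outer measure of a product of sets is the product of their outer measures ([10], 254L), and (10) follows.

Under (a), a.s.

$$\sup_{f\in Z}|f(s_n)|\le nD_n+(n-1)D_{n-1}+M=o(a_n).$$

By (10), $\sum_nP(F>a_n)<\infty$, that is, $EF^p<\infty$.

Suppose that $P^*(n_kD_{n_k}>\eta a_{n_k})\ge\eta>0$ along a subsequence. We may assume that $n_k\ge n_1+\dots+n_{k-1}$. Cut the coordinates into consecutive blocks of lengths $n_k$. Let $A_k$ be the set where the sum of $f(s_i)-Ef$ over the $k$th block exceeds $\eta a_{n_k}$ in absolute value for some $f\in Z$. Then $P^*(A_k)\ge\eta$. The $k$th block ends by time $2n_k$, so (a) implies that a.s. only finitely many $A_k$ occur. This contradicts (10). Thus $nD_n^*/a_n\to0$ in probability, and Theorem 5 shows that $Z$ is stable of order $p$. □

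We now compare trees with ordinary shattering.

PROOF OF PROPOSITION 3. Given $\alpha<\beta$, let $C_k\subset\Omega^k$ be the measurable set where $T_k$ shatters $(i,\alpha,\beta)_{i\le k}$. By (2), and by permuting and dropping coordinates, (1) holds for all $n$ if and only if $A^k\subset C_k$ up to a null set for all $k$. In that case a.s. $\ell_n\ge(\beta-\alpha)\operatorname{card}\{i\le n;\ s_i\in A\}$, so $Z$ is not stable of order $1$.

Conversely, suppose that $P(\ell_n>3cn)\ge2c>0$ for infinitely many $n$. Choose $u$ with $2E(F1_{\{F>u\}})<c$. With probability tending to one, the indices with $F(s_i)>u$ contribute at most $cn$ to the weight of any tree. So do the nodes of gap at most $c$. Every other node has its levels in $[-u,u]$, and they enclose one of finitely many fixed intervals.

By pruning and the pigeonhole principle, we find $\alpha<\beta$ and $c'>0$ with the following property. For infinitely many $n$, with probability at least $c'$, the set $T_n$ has a shattering tree of mean depth at least $c'n$ whose levels are all $\alpha,\beta$. By Lemma 7(d), $T_n$ then shatters $2^{c'n}$ sets of indices at these levels. One of them has at least $\gamma n$ elements, where $\gamma>0$ depends only on $c'$.

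Condition on this event, choose such a set measurably, and draw $k$ distinct indices from it at random. For large $n$, the law $\mu_{n,k}$ of the corresponding sample points satisfies

$$\mu_{n,k}(C_k)=1,\qquad\mu_{n,k}\le(2/\gamma)^kP^k/c'.\tag{11}$$

Up to null sets, the $C_k$ involve only countably many members of $\Sigma$. Mapping $\Omega$ by their indicators, we may assume that $\Omega=\{0,1\}^{\mathbb N}$. Along a subsequence, $\mu_{n,k}$ converges weakly to some $\mu_k$ for each $k$. The densities are bounded, so convergence holds on all Borel sets and $\mu_k$ satisfies (11).

The $\mu_k$ are consistent and exchangeable. By de Finetti's theorem, $\mu_k=\int Q^k\,d\nu(Q)$ for some probability $\nu$. For clopen $B$, letting $k\to\infty$ in the inequality $\int Q(B)^k\,d\nu\le(2P(B)/\gamma)^k/c'$ gives $Q(B)\le2P(B)/\gamma$ for almost every $Q$. Hence some $Q\ll P$ has $Q^k(C_k)=1$ for all $k$. The set $A=\{dQ/dP>0\}$ then satisfies (1). □

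PROOF OF THEOREM 6. (a) A shattered family gives a tree with one label at each depth, so $w_n\le\ell_n$. Now take a shattering tree for $T_n\subset[-1,1]^n$. The nodes of gap at most $1/n$ contribute at most $1$ to its weight. Every other gap lies in $[2t,4t)$ for one of at most $K\log(n+1)$ numbers $t=2^{-j}>1/(4n)$.

Fix $t$ and mark these nodes. Shrink their levels to consecutive points of $t\mathbb Z$, and prune. At most $8n^2$ labels are available, and a shattered family contains at most $w_n/t$ of them. By Lemma 7(d), the pruned tree has mean depth at most $(w_n/t)\log_2(1+8n^2)$. So the marked nodes contribute at most $4w_n\log_2(1+8n^2)$. Sum over $t$.

(b) Put $\theta=1/p$. The class will be a union of finite classes $Z_R$, for $R=2,4,8,\dots$, with disjoint supports. Each has $R$ stages, and the values chosen at the earlier stages determine where the next stage can be shattered.

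*Step 1. Construction of $Z_R$.* Choose an integer $\Lambda\ge120R$ with $(R/\Lambda)^{1-\theta}\le R^{-2}$. For an integer $\kappa\ge1$, put

$$k_r=\kappa\Lambda^r,\qquad t_r=\Lambda^{-r}\quad(1\le r\le R),\qquad n=n_R=\lceil(R\kappa)^p\rceil .$$

Stage $r$ consists of intervals of length $1/n$, called cells, indexed by $[k_r]\times[2R]$. Since $p>1$, we can take $\kappa$ so large that the cells of all $R$ stages have total length at most $2^{-R}$. We can therefore place all the cells, for all $R$, disjointly in $[0,1]$.

A *history* for stage $r$ is a sequence $h=(\sigma_1,\dots,\sigma_{r-1})$ with $\sigma_q\subset[k_q]$. The number $H_r$ of histories satisfies $\log H_r\le2k_r/\Lambda$. Choose maps $g_h:[k_r]\to[2R]$ so that those of two distinct histories agree at no more than $k_r/R$ points. A random choice works, since by Chernoff's bound it fails with probability at most $H_r^2e^{-k_r/(6R)}<1$. The *block* of $h$ is the set of cells $(a,g_h(a))$, $a\in[k_r]$.

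For $\sigma=(\sigma_1,\dots,\sigma_R)$, define $f_\sigma$ as follows. At stage $r$, with $h=(\sigma_1,\dots,\sigma_{r-1})$, it equals $t_r$ on the cells $(a,g_h(a))$ with $a\in\sigma_r$. It vanishes everywhere else. These functions form $Z_R$, and $Z=\bigcup_RZ_R$.

*Step 2. The class $Z$ is not stable of order $p$.* In a sample of size $n=n_R$, each cell of $Z_R$ is occupied with probability at least $1-1/e$. Hoeffding's inequality holds for the occupancy indicators, which are negatively associated [8]. So a given block of stage $r$ has fewer than $k_r/2$ occupied cells with probability at most $e^{-k_r/30}$. As $\sum_rH_re^{-k_r/30}<1/2$, with probability at least $1/2$ this happens for no block.

In that case, build a tree stage by stage. At stage $r$, use one sample point from each occupied cell of the current block, with levels close to $0$ and $t_r$. Let $\sigma_r$ record the cells where the upper edge was taken. This determines the next block, and $f_\sigma$ satisfies all the conditions along the branch. Hence

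$$\ell_n\ge\sum_{r\le R}t_rk_r/2=R\kappa/2\ge n^\theta/4 .$$

By Theorem 5, $n^{1-\theta}D_n$ does not tend to zero in probability.

*Step 3. We estimate $w_m$.* Consider a shattered family in a sample of size $m$. Its points lie in distinct cells, and a point of stage $r$ has gap at most $t_r$. Some function is above the upper level at all these points. So they belong to a single $Z_R$, and to a single block at each stage.

Let $r_0$ be the first stage that occurs, and suppose that a later one also occurs. Another function is low at one point of stage $r_0$ and high at all the other points. The two functions have different histories for every $r>r_0$. So for $r>r_0$, the points of stage $r$ lie in the intersection of the blocks of two distinct histories.

Let $N_r$ be the largest number of occupied cells in a block of stage $r$, and $N_r'$ the largest number in such an intersection, with $N_1'=0$. We have shown that $w_m\le\sup_RW_R$, where

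$$W_R=\max_{r\le R}t_rN_r+\sum_{r\le R}t_rN_r' .$$

Put $\delta=m/n_R$. We claim that

$$W_R\le2\kappa,\qquad EW_R\le4\delta\kappa+10R\kappa/\Lambda,\qquad EW_R\le4R^2\delta\kappa.\tag{12}$$

The first bound holds since $N_r\le k_r$ and $N_r'\le k_r/R$. The third holds since stage $r$ receives $2R\delta k_r$ sample points on average. For the second, the number $N$ of sample points in a union of at most $q$ cells satisfies $Ee^N\le e^{2\delta q}$. By Jensen's inequality, $E(N_r-2\delta k_r)^+$ and $E(N'_r-2\delta k_r/R)^+$ are then at most $\log(1+H_r^2)\le5k_r/\Lambda$. This proves (12).

Use the three bounds for $\delta\ge1$, for $R/\Lambda\le\delta<1$ and for $\delta<R/\Lambda$, respectively. In each case

$$EW_R\le14\delta^\theta\kappa\le14m^\theta/R .$$

For fixed $R$, the first bound shows that $m^{-\theta}EW_R\to0$. Since $R$ runs over the powers of $2$, dominated convergence gives $Ew_m=o(m^\theta)$. □

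## 4. The Marcinkiewicz–Zygmund law in a Banach space

Let $\mathcal X$ be a real Banach space, and let $\mathcal X_1^*$ be the unit ball of its dual. For separable spaces and $1\le p<2$, de Acosta [1] showed that a finite $p$th moment always suffices for the Marcinkiewicz–Zygmund law exactly when the space has type $p$. Theorem 2 identifies, in any space, the individual maps that obey this law.

**COROLLARY 13.** *Let $1\le p<2$. Let $\phi:\Omega\to\mathcal X$ be such that every function in $Z_\phi=\{x^*\circ\phi;\ x^*\in\mathcal X_1^*\}$ is integrable with mean zero. Then $n^{-1/p}\|\sum_{i\le n}\phi(s_i)\|\to0$ a.s. if and only if $\int^*\|\phi\|^p\,dP<\infty$ and $Z_\phi$ is stable of order $p$.*

PROOF. For the class $Z_\phi$ we have $nD_n=\|\sum_{i\le n}\phi(s_i)\|$, $F=\|\phi\|^*$ and $M=0$. □

Type itself can be read from shattering trees. For $x_1,\dots,x_n\in\mathcal X$, put $T(x_1,\dots,x_n)=\{(x^*(x_i))_{i\le n};\ x^*\in\mathcal X_1^*\}$.

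**COROLLARY 14.** *Let $1<p<2$. The space $\mathcal X$ has type $p$ if and only if there is a constant $C$ such that, for all finite sequences in $\mathcal X$,*

$$\ell(T(x_1,\dots,x_n))\le C\Big(\sum_{i\le n}\|x_i\|^p\Big)^{1/p}.$$

PROOF. Write $T=T(x_1,\dots,x_n)$, so that $b(T)=E\|\sum_i\varepsilon_ix_i\|$. Necessity follows from Lemma 7(c). Conversely, apply the hypothesis to $(x_i)_{i\in I_\delta}$. By Jensen's inequality, $\lambda(T,\delta)\le C\delta^{1/p}(\sum_i\|x_i\|^p)^{1/p}$. Since $\sum_k2^{k/2-k/p}<\infty$, Theorem 9 gives the type $p$ inequality. □
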